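# A Reduction to $O(2^M M^2n^2)$ Convex Subproblems for Planar Location Problems with Polyhedral Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract**

One new facility is to be placed in the plane so as to minimize a convex nondecreasing function of its travel distances to $M$ existing facilities. Travel is obstructed by disjoint convex polyhedral barriers with $n$ facets in total. Klamroth reduced this problem to convex subproblems, of which there may be up to $(n+1)^M$. We prove that, for every norm, $O(2^MM^2n^2)$ subproblems suffice, and that they can be selected independently of the objective function. The base 2 is best possible: for a specially constructed norm, weighted median problems with $n=O(M)$ can have $2^{M-2}$ isolated optimal solutions. For all $l_p$-norms $O(M^2n^2)$ subproblems suffice, and this order is attained for the Euclidean norm. For strictly convex norms the reduction is turned into an algorithm, provided that certain equations in two unknowns can be solved exactly.

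*Keywords: location, barriers to travel, non-convex optimization, shortest path maps*

# 1 Introduction

Lakes, mountains and closed industrial areas force travelers to make detours. In a location model such barriers destroy the convexity of the distances, since the best route to a customer switches from one side of a barrier to the other as the new facility moves. Convexity returns once a route has been fixed for every customer. The difficulty of the problem is therefore governed by the number of combinations of routes that must be examined.

Heuristics for median problems with barriers go back to Katz and Cooper 1981 [8], Aneja and Parlar 1994 [1] and Butt and Cavalier 1996 [4]. Klamroth 2001 [10] gave an exact reduction for arbitrary norms and convex nondecreasing objectives. She showed that an optimal solution either lies on a grid $\mathcal G_d$, formed by facets and shadow boundaries, or solves an unrestricted convex problem in which each existing facility is replaced by an intermediate point. With $M$ facilities and $n$ facets there are up to $(n+1)^M$ assignments of intermediate points, and she asked whether a small sample set can single out the relevant ones. Bischoff and Klamroth 2007 [3] prune the assignments by visibility arguments and search them with a genetic algorithm. Kepalas and Žilinskas 2025 [9] treat several new facilities by branch and bound.

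Better bounds are known in special cases. Klamroth 2001 [11] obtained polynomially many subproblems for a line barrier with a fixed number of passages. For block norms, polynomial decompositions are due to Hamacher and Klamroth 2000 [6] and to Dearing, Klamroth and Segars 2005 [5]. For the Euclidean norm a shortest path map has size $O(n)$, see Hershberger and Suri 1999 [7], and overlaying $M$ such maps gives $O(M^2n^2)$ assignments. The overlay argument needs a bound on the number of crossings of two bisectors, and no such bound holds for general norms.

In this paper we determine the exponential growth rate of the number of subproblems in the general setting of [10]. Let $N$ be the number of barriers.

- For every norm, $O\big(M^2n^2\min\{2^M,(M+1)^{2N-1}\}\big)$ convex subproblems contain all optimal solutions, including those on the grid (Theorem 1). The exponent of $n$ thus drops from $M$ to 2.
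- There is one norm for which weighted median problems with $N$ triangular barriers and $M=qN+2$ facilities can have exactly $(q+1)^N$ optimal solutions (Theorem 3). Hence the base 2 cannot be lowered, and for fixed $N$ the degree in $M$ must grow linearly with $N$.
- For all $l_p$-norms $O(M^2n^2)$ subproblems suffice (Theorem 2). This extends the Euclidean bound just mentioned, which we show to be of optimal order for convex nondecreasing objectives (Theorem 4).

The upper bounds rest on a grid of straight lines in whose cells every existing facility has at most two candidate intermediate points. The idea of replacing curved bisectors by straight spokes, at the price of two candidates per region, is due to McAllister, Kirkpatrick and Snoeyink 1996 [12], who used it for Voronoi diagrams of convex sites. We prove a counterpart for barrier distances under any norm.

Let $B_1,\dots,B_N\subset\mathbb R^2$, $N\ge1$, be pairwise disjoint closed convex polyhedra with nonempty interiors, not necessarily bounded. Their union $\mathcal B$ has $n$ facets and a set $\mathcal P(\mathcal B)$ of at most $n$ extreme points. The existing facilities $Ex_1,\dots,Ex_M$ lie in one connected component $F$ of $\mathbb R^2\setminus\operatorname{int}(\mathcal B)$. Let $d(X,Y)=\|Y-X\|$ for some norm, and let $d_{\mathcal B}(X,Y)$ be the length of a $d$-shortest $X$-$Y$-path in $F$. For a convex nondecreasing function $f:\mathbb R^M\to\mathbb R$ we study

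$$\min_{X\in F}\ f_{\mathcal B}(X):=f\big(d_{\mathcal B}(X,Ex_1),\dots,d_{\mathcal B}(X,Ex_M)\big).\tag{1}$$

This is the problem $(1/P/\mathcal B/d_{\mathcal B}/f\text{ convex})$ of [10]. If $f$ is a sum with positive weights, (1) is a weighted median problem. The minimum is attained, because $d_{\mathcal B}$ is continuous and either $f$ is constant or $f(t,\dots,t)\to\infty$ as $t\to\infty$.

Section 2 studies shortest paths from one existing facility. The reduction is proved in Section 3 and the lower bounds in Section 4. Section 5 is devoted to algorithms, and Section 6 contains concluding remarks.

# 2 Shortest paths and their intermediate points

Two points are *visible* from each other if the segment between them lies in $F$. We use the following fact [10, Lemma 2]: for every norm, any two points of $F$ are joined by a $d$-shortest path in $F$ that is piecewise linear and breaks only at points of $\mathcal P(\mathcal B)$.

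Fix one existing facility $s$ and put

$$D(X):=d_{\mathcal B}(s,X),\qquad \varphi_v(X):=D(v)+d(v,X).$$

Then $D(X)\le\varphi_v(X)$ whenever $v$ is visible from $X$. An extreme point $v$ of $B_i$ is *tangential* for $X$ if some line through $v$ and $X$ misses $\operatorname{int}(B_i)$. A point $v\in\mathcal P(\mathcal B)\cup\{s\}$ *serves* $X$ if $D(X)=\varphi_v(X)$ and, in addition, $v=s$ or $v$ is tangential for $X$. The set of points served by $v$ is closed.

A *piece* with *root* $v\in\mathcal P(\mathcal B)\cup\{s\}$ is an intersection of at most three closed half-planes that has nonempty interior, lies in $F$ and contains $v$. The root is visible from every point of the piece. A finite family of pieces is a *double cover* of a set $A\subseteq F$ if it has the following two properties.

*Property 1: Every $X\in A$ lies in a piece whose root serves $X$.*

*Property 2: The family is divided into groups of at most two pieces, and pieces from different groups have disjoint interiors.*

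Our aim is a double cover of $F$ by $O(n)$ pieces. In Lemmas 1 to 3 the norm is assumed to be **strictly convex**, so that cutting a corner of a path makes it strictly shorter. The non-crossing and counting arguments below are of the kind familiar from Voronoi diagrams and shortest path maps [7, 12].

Let $Q$ be a square that contains $\mathcal P(\mathcal B)$ and the existing facilities in its interior and has no corner on a facet. Then $\Omega:=F\cap Q$ is a compact polygonal region. Let $V$ consist of $s$ and the vertices of $\Omega$. If $s$ lies on an edge of $\Omega$, we subdivide the edge there. For every edge $e$ of $\Omega$ choose a point $e^*\notin\Omega$ close to its midpoint, so that the triangles $\operatorname{conv}(e\cup\{e^*\})$ meet $\Omega$ only in $e$ and meet each other only in vertices of $\Omega$. Let $V^*$ consist of $V$ and all points $e^*$. We have $|V^*|=O(n)$.

The sets

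$$R_v:=\{X\in\Omega:\ v\text{ is visible from }X,\ D(X)=\varphi_v(X)\},\qquad v\in V,$$

are compact and cover $\Omega$. Each $R_v$ is star-shaped with respect to $v$, since subpaths of shortest paths are shortest paths.

An *inner spoke* is a nondegenerate segment $[v,Z]$ that is the intersection of $R_v$ with a ray from $v$. An *outer spoke* is a segment $[e^*,Z]$ with $Z$ in the relative interior of $e$. We call $v$ or $e^*$ the *root* and $Z$ the *tip* of the spoke. A spoke is *free* if its line contains no point of $V^*$ except its root. Only finitely many spokes are not free. If $Z$ is the tip of exactly two spokes and both are free, their union is a *link*.

**Lemma 1**

(a) *A point $Y\notin V$ that lies on two non-collinear inner spokes is the tip of both.*

(b) *The relative interior of a free spoke misses $\partial\Omega$. Distinct free spokes meet only in a common root or a common tip. Hence distinct links meet only in common roots.*

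(c) *The root of a free inner spoke lies in $\mathcal P(\mathcal B)\cup\{s\}$ and serves every point of the spoke.*

(d) *All but finitely many inner spokes belong to links.*

**Proof:** (a) Let $[v,Z]$ be one spoke and $w$ the root of the other, and suppose $Y\ne Z$. Then
$$D(Z)=D(Y)+d(Y,Z)=D(w)+d(w,Y)+d(Y,Z).$$
The path $w,Y,Z$ has a corner at $Y$. Since $\Omega$ is convex near $Y$, the corner can be cut, a contradiction.

(b) If a relative interior point of an inner spoke lies on $\partial\Omega$, then it is a vertex or the spoke is collinear with an edge. In both cases the spoke is not free. Two free inner spokes with different roots are not collinear and have no point of $V$ in common, so (a) applies to them. The remaining cases follow from the definition of spokes and the choice of the points $e^*$.

(c) Let $v\neq s$ be the root, and let $[u,v]$, $u\in V$, be the last segment of a shortest $s$-$v$-path. Extending this path along the spoke gives a shortest path with a corner at $v$. The corner cannot be cut, so the convex angle between the two segments contains interior points of some barrier arbitrarily close to $v$. This barrier is convex, contains $v$, and its interior misses both segments. It therefore lies in the angle. Thus $v$ is an extreme point of the barrier, and the line of the spoke misses its interior.

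(d) Let $[v,Z]$ be a free inner spoke, so that $Z\notin V$. If $Z\in\partial\Omega$, then $Z$ is also the tip of an outer spoke. Otherwise the points just beyond $Z$ on the ray lie in $\Omega\setminus R_v$. Then $Z\in R_w$ for some $w\ne v$, and $Z$ is the tip of a second spoke by (a).

Three given roots have at most two common tips of free spokes, since three such tips would give a plane drawing of $K_{3,3}$ by (b). So only finitely many points are tips of three or more free spokes or of a spoke that is not free. Each of these points is the tip of finitely many spokes, and all other inner spokes belong to links. □

For a link with roots $v,w$ and tip $Z$ let $\Delta(Z):=\operatorname{conv}\{v,w,Z\}$. Two links have the same *type* if they have the same roots and their tips lie on the same side of the line through the roots. Links do not cross, so the triangles of two distinct links of the same type are nested, say $Z'\in\operatorname{int}\Delta(Z)$. The open quadrilateral $\operatorname{int}\Delta(Z)\setminus\Delta(Z')$, which is bounded by the two links, is their *gap*.

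Two links are *equivalent* if they have the same type and their triangles contain the same points of $V^*$. For distinct links of one type this means that their gap contains no point of $V^*$. By a gap of an equivalence class we mean a gap between two of its links.

**Lemma 2** *There are at most $6|V^*|$ equivalence classes. Gaps of different classes are disjoint.*

**Proof:** Take one link from each of finitely many classes. For every pair of roots keep only the links of the more frequent of the two types. At least half of the links remain. They form a loopless plane multigraph on $V^*$ in which any two parallel edges enclose a vertex. After adding edges between components to make it connected, every bounded face has at least three sides. Euler's formula then bounds the number of edges by $3|V^*|$.

Let $G$ be a gap of a class with roots $v,w$. A link that meets $G$ cannot cross $\partial G$, so it lies in $G$ except for its roots. These belong to $\overline G\cap V^*=\{v,w\}$. The link is thus nested between the two links bounding $G$ and belongs to their class. Consequently a gap $G'$ of another class satisfies $G\cap\partial G'=G'\cap\partial G=\emptyset$. If the connected open sets $G$ and $G'$ met, they would be equal, which is impossible because they are bounded by different links. □

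**Lemma 3** *The region $\Omega$ has a double cover by at most $12|V^*|$ triangles.*

**Proof:** Consider a class with at least two links and with roots $v\in V$ and $w\in V^*$. For two of its tips with $Z'\in\operatorname{int}\Delta(Z)$ define a triangle $T_v(Z',Z)$ as follows.

- If $w\in V$, it is the part of $\Delta(Z)$ between the rays from $v$ through $Z'$ and through $Z$.
- If $w=e^*$, it is $\operatorname{conv}\{v,Z',Z\}$.

The triangle contains $[v,Z']$ and $[v,Z]$, and its interior lies in the gap of the two links.

We claim that it lies in $\Omega$. The two links meet $\partial\Omega$ only in their roots and, if $w=e^*$, in their tips on $e$. Indeed, a tip on an edge is the tip of an outer spoke. An edge other than $e$ that meets the gap would therefore have its relative interior in the gap and both end points in $\{v,w\}$. But $[v,w]$ misses the gap. In the case $w=e^*$ the edge $e$ misses the interior of the triangle as well. So this interior misses $\partial\Omega$. As the open side $(v,Z)$ lies in $\operatorname{int}\Omega$, the claim follows.

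The triangle $T_v(Z',Z)$ grows when $Z'$ moves inwards or $Z$ moves outwards in the nesting order. Let $T_v$ be the closure of the union of all these triangles. It is the limit of an increasing bounded sequence of triangles, and hence a triangle in $\Omega$. Each of its interior points is interior to some $T_v(Z',Z)$ and so lies in a gap of the class. By Lemma 1(c), $T_v$ is a piece with root $v$.

Every class with at least two links thus yields a group of one or two pieces, and Property 2 follows from Lemma 2. The inner spokes cover $\Omega\setminus V$. By Lemma 1(c),(d), Property 1 therefore holds outside finitely many segments. It holds on a closed set, and hence on all of $\Omega$. □

Since the bound depends neither on the norm nor on $Q$, it survives a passage to the limit.

**Lemma 4** *For every norm, $F$ has a double cover by $O(n)$ pieces. The implied constant is absolute.*

**Proof:** Apply Lemma 3 to the strictly convex norms $\|\cdot\|+\frac1k\|\cdot\|_2$ and to increasing squares $Q_k$ that exhaust the plane. The corresponding barrier distances lie between $d_{\mathcal B}$ and $(1+O(1/k))\,d_{\mathcal B}$.

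Along a subsequence, the number of triangles $T_i^k$, their roots $v_i$ and their grouping do not depend on $k$. Describe each triangle by three inequalities $\langle a,X\rangle\le b$ with $\|a\|_2=1$. Along a further subsequence all vectors $a$ converge and all numbers $b$ converge in $(-\infty,\infty]$. The limiting inequalities define sets $T_i\ni v_i$.

An interior point of $T_i$ is interior to $T_i^k$ for all large $k$. Hence the sets $T_i$ with nonempty interior are pieces and have Property 2. We discard the other sets, which lie in finitely many lines.

Let $X\in F$. There is an index $i$ such that, for infinitely many $k$, we have $X\in T_i^k$ and $v_i$ serves $X$ with respect to the $k$-th norm. Then $X\in T_i$, and $v_i$ serves $X$ with respect to $d$. So Property 1 holds outside finitely many lines. It holds on a closed set and $F$ is the closure of its interior, so it holds on $F$. □

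# 3 Reducing the barrier problem to a short list of convex problems

An *assignment* is a tuple $I=(I_1,\dots,I_M)$ of intermediate points $I_m\in(\mathcal P(\mathcal B)\cap F)\cup\{Ex_m\}$. As in [10], it defines a convex function on $\mathbb R^2$,

$$f_I(X):=f\big(d(X,I_1)+d_{\mathcal B}(I_1,Ex_1),\ \dots,\ d(X,I_M)+d_{\mathcal B}(I_M,Ex_M)\big).$$

A *reduction of size $K$* is a list of assignments $I^1,\dots,I^K$ and closed convex polyhedra $C_1,\dots,C_K$ with union $F$, such that all points of $I^k$ are visible from all points of $C_k$ and

$$f_{\mathcal B}(X)=\min\{f_{I^k}(X):\ X\in C_k\}\tag{2}$$

for all $X\in F$ and **all** convex nondecreasing $f$. By (2), the optimal value of (1) is the least optimal value among the convex subproblems

$$\min\{f_{I^k}(X):\ X\in C_k\},\qquad k=1,\dots,K.\tag{3}$$

The optimal set of (1) is the union of the optimal sets of those subproblems that attain this value.

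**Theorem 1** *For every norm there is a reduction of size at most $c\,M^2n^2\beta(M,N)$, where $c$ is an absolute constant and*

$$\beta(M,N):=\sum_{i=0}^{2N-1}\binom Mi\ \le\ \min\{2^M,(M+1)^{2N-1}\}.$$

**Proof:** Take a double cover from Lemma 4 for each existing facility, and fix an order within each group. Let the grid $\mathcal H$ consist of the lines bounding the pieces and the lines spanned by the facets. It has $O(Mn)$ lines and hence $O(M^2n^2)$ open convex cells. The closures of the cells contained in $F$ cover $F$.

Let $C\subset F$ be a cell. An extreme point $v$ is tangential for $X\in C$ if and only if $X$ lies in exactly one of the two half-planes that define the barrier at $v$. So the set $W_C$ of tangential points is the same for all $X\in C$. At most two supporting lines of a barrier pass through $X$, and each contains at most one extreme point because $X$ lies on no facet line. Thus $|W_C|\le2N$.

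A piece that meets $C$ contains $C$. The *candidates* of $Ex_m$ on $C$ are those roots of its pieces containing $C$ that belong to $W_C\cup\{Ex_m\}$. By Property 2 there are at most two candidates, and they come from one group.

For $X\in C$ define an assignment $I(X)$ as follows. If $Ex_m$ is a candidate, take $I_m(X)=Ex_m$. If there is only one candidate, take it. Otherwise there are two candidates $v,w\in W_C$, in this order. Take $v$ if

$$d(X,v)-d(X,w)\le d_{\mathcal B}(w,Ex_m)-d_{\mathcal B}(v,Ex_m),\tag{4}$$

and $w$ if not. All candidates are visible from $X$, and one of them serves $X$ by Property 1. Hence, in every case,

$$d_{\mathcal B}(X,Ex_m)=d(X,I_m(X))+d_{\mathcal B}(I_m(X),Ex_m).\tag{5}$$

Our list consists of the distinct pairs $(\overline C,I(X))$ with $X\in C$. The points of $I(X)$ are visible from all of $\overline C$, so $f_{\mathcal B}\le f_{I(X)}$ on $\overline C$. Every point of $F$ is a limit of points that produce one and the same pair. Equation (5) passes to this limit, which proves (2).

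It remains to count the assignments on one cell. The conditions (4) are at most $M$ linear inequalities in the vector $u=(d(X,v))_{v\in W_C}$. They involve only differences of coordinates, so they define closed half-spaces in a space of dimension at most $2N-1$. Choose one vector for each pattern of satisfied and violated inequalities that occurs. After the half-spaces are slightly enlarged, these vectors lie in distinct open regions of the hyperplane arrangement. An arrangement of at most $M$ hyperplanes in this dimension has at most $\beta(M,N)$ regions. □

The conclusion of [10, Theorem 1] now holds with only the listed assignments. Recall that the shadow of a point $v$ is $\{Y\in F:d_{\mathcal B}(v,Y)>d(v,Y)\}$, and that $\mathcal G_d$ consists of the facets and the shadow boundaries of all extreme points and existing facilities.

**Corollary 1** *Given any reduction, every optimal solution $X^*\notin\mathcal G_d$ of (1) minimizes one of the functions $f_{I^k}$ on all of $\mathbb R^2$.*

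**Proof:** We argue as in [10]. Choose $k$ with $X^*\in C_k$ and $f_{I^k}(X^*)=f_{\mathcal B}(X^*)$. Some neighborhood of $X^*$ lies in $F$ and misses the shadows of all points of $I^k$. On it we have $f_{I^k}\ge f_{\mathcal B}\ge f_{\mathcal B}(X^*)$. So $X^*$ is a local minimizer of the convex function $f_{I^k}$, and hence a global one. □

For the usual norms the factor $\beta(M,N)$ can be removed. Call a norm *definable* if it is definable in an o-minimal expansion of the real field. Semialgebraic norms, including all block norms, are definable. So is the map $(X,p)\mapsto\|X\|_p$, $1\le p<\infty$, since the real exponential field is o-minimal (Wilkie 1996 [14]).

We use the following result of Basu 2010 [2, Theorem 2.1]. For every closed definable set $U\subseteq\mathbb R^2\times\mathbb R^\ell$ there is a constant $c_U$ such that, for any $r\geq 1$ fibers $U_y=\{X:(X,y)\in U\}$, the points of $\mathbb R^2$ realize at most $c_Ur^2$ patterns of membership in these fibers.

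**Theorem 2** *For every definable norm there is a reduction of size $O(M^2n^2)$, with a constant that depends only on the norm. One absolute constant works for all $l_p$-norms, $1\le p\le\infty$.*

**Proof:** The pair $(\overline C,I(X))$ in the proof of Theorem 1 is determined by the membership of $X$ in $O(Mn)$ sets: one closed half-plane for each line of $\mathcal H$, and one set (4) for each group of two pieces. All of them have the form

$$\{X:\ \langle a,X\rangle+\lambda(\|X-v\|-\|X-w\|)\le b\}.$$

They are fibers of one closed definable set with parameters $(a,b,\lambda,v,w)$, so Basu's theorem applies. For the $l_p$-norms, include $p\in[1,\infty)$ among the parameters and treat $l_\infty$ separately. □

# 4 Location problems with many optimal solutions

If there is a reduction of size $K$, then the optimal set of (1) has at most $K$ connected components. The same holds for any other way of writing the optimal set as a union of solution sets of $K$ convex problems. Lower bounds therefore follow from examples with many components.

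We begin in dimension one. Fix integers $N,q\ge1$ and put

$$\varepsilon_j:=(9qN)^{-j},\qquad \Gamma:=\Big\{\sum_{j=1}^Nz_j\varepsilon_j:\ z_j\in\{0,\dots,q\}\Big\},\qquad\omega:=\max\Gamma<1.$$

The set $\Gamma$ has $(q+1)^N$ elements. Let $b_{ji}:=(2i-1)\varepsilon_j^2$ for $1\le j\le N$ and $1\le i\le q$. The telescoping sum in the next proof is related to the classical sawtooth expansion of $x^2$, see for example Yarotsky 2017 [15].

**Lemma 5** *There are continuous functions $g,h_1,\dots,h_N$ on $[0,\omega]$, affine between consecutive points of $\Gamma$ and with strictly increasing slopes, such that*

$$\Phi(x):=\sum_{j=1}^N\sum_{i=1}^q\min\{g(x),\,h_j(x)+b_{ji}\}$$

*vanishes on $\Gamma$ and is positive elsewhere.*

**Proof:** For $z\in\Gamma$ let $r_j(z):=\sum_{l\ge j}z_l\varepsilon_l$. Then $0\le r_j\le2q\varepsilon_j<\varepsilon_{j-1}/2$. Define

$$g(z):=\frac{z^2}{qN},\qquad h_j(z):=\frac{z^2}{qN}-2\varepsilon_jr_j(z)$$

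on $\Gamma$, and interpolate linearly.

The slopes of $g$ and $h_1$ increase strictly, as $r_1(z)=z$. Let $j\ge2$. Between consecutive points of $\Gamma$ with the same first $j-1$ digits, $r_j$ has slope 1. Other consecutive points are at least $\varepsilon_{j-1}/2$ apart, so the slope between them lies in $[-1,1]$. The second divided difference of $r_j$ at three consecutive points is therefore zero if they share the first $j-1$ digits, and at most $4/\varepsilon_{j-1}$ otherwise. That of $h_j$ is at least $\frac1{qN}-\frac{8}{9qN}>0$.

At $z\in\Gamma$ we have

$$h_j(z)+b_{ji}-g(z)=2\varepsilon_j\big((i-z_j-\tfrac12)\varepsilon_j-r_{j+1}(z)\big).\tag{6}$$

This is negative for $i\le z_j$ and positive for $i>z_j$. Its sum over $i\le z_j$ is $z_j^2\varepsilon_j^2-2z_j\varepsilon_jr_j=r_{j+1}^2-r_j^2$. Since $r_1=z$ and $r_{N+1}=0$,

$$\Phi(z)=z^2+\sum_{j=1}^N\big(r_{j+1}^2-r_j^2\big)=0.$$

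Between two consecutive points of $\Gamma$, every term of $\Phi$ is concave. Some digit changes, so some difference (6) changes sign and the corresponding term is not affine. Hence $\Phi>0$ strictly between the two points. □

The functions $g$ and $h_j$ can be built into the unit ball of a norm, each in its own range of directions.

**Theorem 3** *There is a norm with the following property. For all $N,q\ge1$ there is a weighted median problem with $N$ triangular barriers and $M=qN+2$ existing facilities that has exactly $(q+1)^N$ optimal solutions. For $q=1$ this number is $2^{M-2}$.*

**Proof:** *The norm.* To each pair $(N,q)$ assign an integer $k\ge0$, in such a way that the intervals $[2^{-k-N-1},2^{-k}]$ are pairwise disjoint. For one pair put

$$H_j:=3j\cdot2^{k+j},\qquad t_j(x):=\frac{3j-x}{H_j},\qquad j=1,\dots,N.$$

Since $t_j([0,\omega])\subset(\frac23\,2^{-k-j},2^{-k-j}]$, the $2N$ *windows* $\pm t_j([0,\omega])$ are disjoint. Let $\Theta$ consist of their end points and of $\pm2^{-k-N-1}$ and $\pm2^{-k}$. Define a continuous function $\psi$ on $\mathbb R$ by

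$$\psi(t_j(x))=\frac{g(x)}{H_j},\qquad\psi(-t_j(x))=\frac{h_j(x)}{H_j}\qquad(0\le x\le\omega),$$

by $\psi(t)=0$ for $|t|\le2^{-k-N-1}$ and $|t|\ge2^{-k}$, and by linear interpolation elsewhere. For small $\delta\in(0,1]$ the function

$$\rho(t):=\sum_{\theta\in\Theta}|t-\theta|+\delta\psi(t)$$

has a positive jump in slope at each point of $\Theta$. By Lemma 5 its other jumps are positive too. Moreover $\rho(t)=|\Theta|\,|t|$ for $|t|\ge1$. It follows that $\rho(t)=\sum_ic_i|t-\theta_i|$ with $c_i>0$, $|\theta_i|\le1$ and $\sum_i c_i=|\Theta|$, and that $\rho(t)\ge|\Theta|\,|t|$. Thus $|y|\rho(x/y)=\sum_ic_i|x-\theta_iy|$ extends to a seminorm on $\mathbb R^2$. Summing over all pairs, we obtain a norm

$$\|(x,y)\|:=|y|+\sum_{N,q\ge1}\frac{2^{-N-q}}{|\Theta_{N,q}|}\,|y|\,\rho_{N,q}(x/y),\qquad |x|+|y|\le\|(x,y)\|\le|x|+2|y|.\tag{7}$$

Now fix $(N,q)$ and let $\delta':=2^{-N-q}\delta/|\Theta|$. On the windows of this pair, the function $\|(t,1)\|-\delta'\psi(t)$ is even, and it is affine on each window. For $P_j^\pm:=(3j,\pm H_j)$ and $X=(x,0)$ on the segment $\sigma:=[0,\omega]\times\{0\}$ we therefore have

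$$d(X,P_j^+)=a_j(x)+\delta'g(x),\qquad d(X,P_j^-)=a_j(x)+\delta'h_j(x),\tag{8}$$

with the same affine function $a_j$ in both formulas.

*Barriers and facilities.* Let $B_j:=\operatorname{conv}\{(3j-1,0),P_j^+,P_j^-\}$. Both points $P_j^\pm$ are visible from every $X\in\sigma$. Indeed, at an abscissa $\xi\ge2$ the segment $[X,P_j^+]$ has height at least $2^{k+j}(\xi-x)>2^{k+j-1}\xi$. So it passes above every $B_l$ with $l<j$, since there the height is at most $2^{k+l}\xi$. It meets $B_j$ only in $P_j^+$ and does not reach the later barriers. The case of $P_j^-$ is symmetric.

Let $\nu:=\|(0,1)\|$ and $y_{ji}:=\delta'b_{ji}/(2\nu)<1$. Place a facility of weight 1 at each point $E_{ji}:=(3j,y_{ji})$, which lies on the vertical facet of $B_j$. A path in $F$ from $X\in\sigma$ to $E_{ji}$ first reaches the abscissa $3j$ at a height of absolute value at least $H_j$. By the triangle inequality, one of the paths $X,P_j^\pm,E_{ji}$ is therefore shortest. With (8) this gives

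$$d_{\mathcal B}(X,E_{ji})=a_j(x)+(H_j-y_{ji})\nu+\delta'\min\{g(x),h_j(x)+b_{ji}\}.$$

The sum of these distances equals $\text{const}-\lambda x+\delta'\Phi(x)$ for some $\lambda\in\mathbb R$. Add facilities at $A=(0,0)$ and $A'=(\omega,0)$ with weights $w_0+\lambda$ and $w_0$, where $w_0>|\lambda|$. Then

$$f_{\mathcal B}(x,0)=\text{const}+\delta'\Phi(x)\qquad(0\le x\le\omega).\tag{9}$$

*All optimal solutions lie on $\sigma$.* Let $X\in F\setminus\sigma$, let $X'$ be the nearest point of $\sigma$, and put $\zeta:=\|X-X'\|_1$. By (7),

$$d_{\mathcal B}(X,A)+d_{\mathcal B}(X,A')\ge\omega+2\zeta,$$

whereas the same sum at $X'$ equals $\omega$. Furthermore $d_{\mathcal B}(X,X')\le\Lambda\zeta$ for a constant $\Lambda\ge2$ that depends only on the barriers. For $\zeta\le1$ this holds because the segment $[X,X']$ lies in $F$. For $\zeta>1$ it holds because the detours around the barriers have bounded total length. Hence

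$$f_{\mathcal B}(X)-f_{\mathcal B}(X')\ge\big(2w_0-(qN+|\lambda|)\Lambda\big)\zeta,$$

which is positive for $w_0:=(qN+|\lambda|)\Lambda$. By (9) and Lemma 5, the optimal set is $\Gamma\times\{0\}$. □

The polynomial factor of Theorems 1 and 2 is needed already for Euclidean distances.

**Theorem 4** *Let $d=l_2$, and let $k,\ell\ge2$ be integers. There is a problem (1) with $M=4\ell$ existing facilities, rectangular barriers with $n=8(k+2)$ facets and an objective $f(t)=\max\{\sum_mt_m,\tau\}$ whose optimal set has at least $(k\ell-1)^2=\Omega(M^2n^2)$ components.*

**Proof:** Let $L$ be large and $\eta:=L^{-3}$. Take the barriers

$$[-L-\eta,-L+\eta]\times[j+\eta,j+1-\eta],\qquad j=-1,\dots,k,$$

and the facilities $\pm E_a$, where $E_a:=(-L^2,-aL)$ and $a\in\{0,\frac1\ell,\dots,\frac{\ell-1}\ell\}$. Add the mirror images of all barriers and facilities in the line $x=y$.

Let $X=(x,y)\in[0,k]^2$, and let $\pi(t)$ be the length of the polygonal path $E_a,(-L,t),X$. The function $\pi$ is convex and 2-Lipschitz, and it is minimal at a point $y-a+O(1/L)\in(-1,k+1)$. A path in $F$ from $E_a$ to $X$ crosses the abscissa $-L$ at a height that is within $\eta$ of an integer or outside $[-1,k+1]$. Conversely, for each integer $j\in[-1,k+1]$ the path $E_a,(-L-\eta,j),(-L+\eta,j),X$ lies in $F$. Therefore

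$$d_{\mathcal B}(X,E_a)=\min_{j=-1,\dots,k+1}\pi(j)+O(\eta).$$

The facility $-E_a$ is visible from $X$. Expanding the square roots gives, uniformly for bounded $t$,

$$\pi(t)=\|X-E_a\|_2+\frac{(t-y+a)^2}{2L}+O(L^{-2}),$$
$$\|X-E_a\|_2+\|X+E_a\|_2=2\|E_a\|_2+O(L^{-2}).$$

Put $S(t):=\sum_a\operatorname{dist}(t-a,\mathbb Z)^2$. With a constant $c_L$ we obtain, uniformly on $[0,k]^2$,

$$\sum_md_{\mathcal B}(X,Ex_m)=c_L+\frac{S(x)+S(y)}{2L}+O(L^{-2}).$$

The function $S$ has period $1/\ell$. It is not constant, since $S''=2\ell$ outside a discrete set. Let $\mu$ be its minimum and $\mu+\gamma=S(t_0)$ its maximum. The horizontal and vertical lines with coordinates in $t_0+\frac1\ell\mathbb Z$ cut at least $(k\ell-1)^2$ squares out of $[0,k]^2$. On the boundary of each square $S(x)+S(y)\ge2\mu+\gamma$, while the value $2\mu$ is attained inside.

Choose $\tau:=c_L+(2\mu+\gamma/2)/(2L)$. For large $L$ the optimal set is $\{X\in F:\sum_md_{\mathcal B}(X,Ex_m)\le\tau\}$. It meets the interior of every square and the boundary of none. □

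# 5 Algorithmic consequences

For a strictly convex norm the triangles of Lemma 3 can be found without tracing any bisector. In the notation of Section 2, we only need the following *tie equations* for distinct $u,v,w\in V$:

- (E1) $\varphi_v=\varphi_w$ on a ray from $w$ whose line misses $v$;
- (E2) $\varphi_v=\varphi_w$ on an edge whose line has $v$ and $w$ strictly on one side;
- (E3) $\varphi_u=\varphi_v=\varphi_w$.

Solutions collinear with two of the points $u,v,w$ involved are ignored.

**Lemma 6** *Let the norm be strictly convex. Each tie equation has at most two solutions. The double cover of Lemma 3 can be computed with a number of steps polynomial in $n$, where a step is an exact arithmetic operation, a comparison, a norm evaluation or the solution of a tie equation.*

**Proof:** In (E1), $\varphi_w-\varphi_v$ increases strictly along the ray. Let $Z\ne Z'$ solve (E2) or (E3). If $[v,Z]$ met $[w,Z']$, strict convexity would give $d(v,Z')+d(w,Z)<d(v,Z)+d(w,Z')$, whereas the two ties force equality. Three solutions would thus give a plane drawing of $K_{3,3}$, where in (E2) a point on the other side of the line acts as the third root.

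Call a direction at $v\in V$ *critical* if it is parallel to the line from $v$ to another point of $V^*$, or if it carries a spoke that belongs to no link. The tip of a free inner spoke that belongs to no link is also the tip of a spoke that is not free, or of two further free spokes. In the first case it lies on a line through two points of $V^*$, and either it is the crossing of this line with an edge or it solves (E1) on this line. In the second case it solves (E2) or (E3). So we can list polynomially many directions that include all critical ones.

Let $J$ be an open interval of noncritical directions at $v$. We claim that either no direction of $J$ carries a spoke, or all do and their links are equivalent.

Let $X$ be close to $v$ in a direction of $J$. Apart from $R_v$, it can lie only in sets $R_w$ that contain $v$. For these, $\varphi_w(X)<\varphi_v(X)$ by strict convexity. Hence $X\in R_v$ if and only if $X\in\Omega$ and no such $w$ is visible from $X$. This condition does not change as long as $X$ crosses no line through two points of $V$. So either $J$ carries no spoke, or all its directions carry spokes whose lengths are bounded away from zero.

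In the latter case, consider directions converging to $\theta\in J$. Pass to any subsequence along which the second root $w$ of the link is fixed and the tips converge to a point $Y$. Then $Y\neq v$ lies on the spoke in direction $\theta$. It also lies in $R_w$, or on $e$ if $w=e^*$. By Lemma 1(a),(b), $Y$ is the tip of this spoke and $w$ is its second root. Thus the second root is locally constant and the tip is continuous on $J$. A link contains no point of $V^*$ except its roots, so its class is locally constant as well. This proves the claim.

It now suffices to compute one link between any two consecutive listed directions. Its tip is a crossing of the ray with an edge or a solution of (E1) on the ray, and it is the farthest such point that lies in $R_v$. Membership in $R_v$ is decided by visibility tests, once the values $D(w)$, $w\in V$, have been computed in the visibility graph. Comparing the links gives the classes, and for each class the closed angle spanned by its spokes at each root in $V$. For a class with roots $v,w$, the triangle $T_v$ is cut from the angle at $v$ by the line of $e$ if $w=e^*$, and by the outer side of the angle at $w$ otherwise. □

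**Algorithm 1**

**Input:** *Problem (1) with a strictly convex norm, and a square $Q$ as in Section 2 that contains an optimal solution.*

Step 1: *Compute a double cover of $F\cap Q$ for each existing facility.*

Step 2: *Construct the grid $\mathcal H$, including the sides of $Q$, and find the candidates on every cell in $F\cap Q$.*

Step 3: *For every such cell $C$ do:*

- *(a) List the choices of candidates that rule (4) produces when the distances $d(X,v)$, $v\in W_C$, are replaced by free variables. Proceed one facility at a time and test consistency by linear programming.*
- *(b) For each resulting assignment $I$, minimize $f_I$ on $\overline C$.*

Step 4: *Compare the optimal values found in Step 3.*

**Output:** *An optimal solution of (1).*

By the proof of Theorem 1, the algorithm is correct and solves $O(M^2n^2\beta(M,N))$ subproblems in Step 3(b). Steps 1, 2 and 3(a) do not involve $f$. If one can also test whether a partial choice occurs at some point of $C$, the same enumeration achieves the bound of Theorem 2 for definable norms.

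For norms that are not strictly convex, our proof of Theorem 1 uses compactness and does not give an exact construction. Running Algorithm 1 with $\|\cdot\|+\varepsilon\|\cdot\|_2$ changes all distances by a factor $1+O(\varepsilon)$, and the bound on the number of subproblems does not depend on $\varepsilon$.

The results also address the sample set question of [10]. For each pair $(\overline C,I)$ in the proof of Theorem 1, pick one point $X\in C$ with $I(X)=I$. By Corollary 1, every optimal solution outside $\mathcal G_d$ solves the unrestricted problem $\min f_{I(X)}$ for one of these points. This sample set does not depend on $f$. It has $O(M^2n^2)$ points for every $l_p$-norm and $O(2^MM^2n^2)$ points for every norm.

Finally, one might hope to find a single optimal solution faster by choosing subproblems adaptively. For general norms this is impossible. In a *call*, an algorithm specifies points $A_1,\dots,A_M$, a convex nondecreasing function $\phi:\mathbb R^M\to\mathbb R$ and a nonempty closed convex set $C$. It receives the optimal value and some optimal solution of

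$$\min_{X\in C}\ \phi(\|X-A_1\|,\dots,\|X-A_M\|).$$

Calls include the subproblems (3), the unrestricted subproblems of [10], and norm evaluations. The following proof is an adversary argument in the manner of Nemirovsky and Yudin 1983 [13].

**Theorem 5** *Let $M=qN+2$. Suppose a randomized algorithm accesses the norm only through calls. Suppose further that, for every norm and every correct way of answering the calls, it solves each weighted median problem with $M$ existing facilities and $N$ triangular barriers exactly with probability at least $1/2$. Then it makes at least $((q+1)^N-4)/(6M)$ calls in the worst case.*

**Proof:** Start from the norm $d$ and the problem of Theorem 3. For $z\in\Gamma\setminus\{0,\omega\}$ let $\chi_z$ be the piecewise linear function with value 1 at $z$ and 0 on the rest of $\Gamma$. Subtract $\eta\chi_z$ from $g$ and from every $h_j$, where $\eta>0$ is so small that all jumps in the slope of $\rho$ remain positive. Then (7) defines a norm $d_z$.

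The barriers, facilities and weights are unchanged, and $\Phi$ is replaced by $\Phi-qN\eta\chi_z$. So $(z,0)$ is the only optimal solution for $d_z$. For each vector $Y\ne0$, the norms $d$ and $d_z$ agree near $Y$ for all but at most three values of $z$.

Fix a way of answering calls for $d$. For $d_z$, give the same answer whenever it is correct. The optimality of an answer $X^*$ for $d$ is certified by a subgradient $(\lambda_m)\ge0$ of $\phi$ and subgradients $a_m$ of the norm at $X^*-A_m$ such that

$$\Big\langle\sum_m\lambda_ma_m,\ X-X^*\Big\rangle\ge0\qquad\text{for all }X\in C.$$

Put $Y_m:=X^*-A_m$ if this vector is nonzero. Otherwise $a_m$ lies in the dual unit ball, and we choose $Y_m\ne0$ such that $a_m$ is a subgradient at $Y_m$ multiplied by a factor in $[0,1]$. If $d_z$ agrees with $d$ near all $Y_m$, the certificate and the optimal value remain valid. Thus each answer is correct for all but at most $3M$ of the norms $d_z$.

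Suppose the algorithm never makes more than $L$ calls, and fix its random choices. For all but $3ML$ values of $z$, its run on $d_z$ coincides with its run on $d$. The output of that run is optimal for at most one $z$. Averaging over the random choices gives $3ML+1\ge(|\Gamma|-2)/2$, which is the claim. □

# 6 Conclusions

Under any norm, $O(Mn)$ straight lines divide the feasible region into cells in which each existing facility has at most two candidate intermediate points. This lowers the number of convex subproblems from $(n+1)^M$ to $O(2^MM^2n^2)$, and the base 2 is optimal over the class of all norms. The exponential factor is caused by the shape of the unit ball and disappears for every fixed definable norm.

The factors $2^M$ and $M^2n^2$ were shown to be necessary in separate examples, and it remains open whether their full product can occur. For a fixed number $N$ of barriers, the best possible degree in $M$ lies between $N$ and $2N+1$. An exact construction of the double cover for all norms that are not strictly convex would also be of interest.
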